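# LIMITS TO THE SMOOTHNESS OF THE FLUX FOR THE OPTIMAL MIXTURE OF TWO ISOTROPIC MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed problem of mixing two isotropic materials in a bounded domain of $\mathbb R^N$, $N\ge2$, so as to maximize the energy. For smooth data the optimal flux is known to be in $H^1$. For a constant source and a Lipschitz domain with connected boundary, we prove that the flux is in $W^{1,N+1}_{loc}$ only if the domain is a ball, whatever the two materials and their proportions. The exponent $N+1$ is sharp in every dimension. We also show that the $H^1$ theorem is optimal. For every $p>2$, there are an analytic uniformly convex domain and a volume constraint for which the flux corresponding to a constant source is not in $W^{1,p}_{loc}$. In a ball, any prescribed superquadratic integrability of the gradient of the flux fails for suitable smooth sources arbitrarily close to a constant.

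**Key words.** optimal design, two-phase material, optimal regularity, rigidity, unique continuation

**AMS subject classifications.** 49J20, 35B65, 35N25

## 1. Introduction.

Suppose that a beam is to be made of two isotropic materials, that the stiffer one is in limited supply, and that we want the largest torsional rigidity. Optimal arrangements generally contain zones where the materials are finely laminated. The unknown is therefore the local proportion $\theta$ of the stiffer material, and the problem takes the relaxed form of Murat and Tartar [11]:

$$
\begin{cases}
\displaystyle\max\int_\Omega\frac{|\nabla u_\theta|^2}{1+c\theta}\,dx,\qquad \theta\in L^\infty(\Omega;[0,1]),\quad \int_\Omega\theta\,dx\le\kappa,\\[2mm]
\displaystyle-\operatorname{div}\frac{\nabla u_\theta}{1+c\theta}=f\ \text{ in }\Omega,\qquad u_\theta\in H^1_0(\Omega).
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain, $N\ge2$, $0<\kappa<|\Omega|$, and $c=(\beta-\alpha)/\alpha$, where $0<\alpha<\beta$ are the coefficients of the materials. Torsion corresponds to $f=1$. All the solutions have the same flux

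$$\sigma=\frac{\nabla u_\theta}{1+c\theta}.$$

Casado-Díaz [4] proved that, for $\Omega$ of class $C^{1,1}$,

$$f\in W^{1,1}(\Omega)\cap L^2(\Omega)\ \Longrightarrow\ \sigma\in H^1(\Omega)^N.\tag{1.2}$$

Interior estimates of this type are due to Carstensen and Müller [3], and (1.2) was extended to the $p$-Laplacian by Casado-Díaz, Conca, and Vásquez-Varas [5]. The main application of (1.2) concerns $f=1$ and $\partial\Omega$ connected: if some solution $\theta$ is a characteristic function, then $\Omega$ is a ball. This is proved in [4] for simply connected domains; see also [5, Theorem 4.2]. It had been obtained in [11] for smooth interfaces, by means of Serrin's theorem [12].

These results do not say whether a design with homogenized zones can have a smoother flux, for instance a Lipschitz one. Our first result shows that it cannot. For every Lipschitz domain with connected boundary, every $c$, and every $\kappa$,

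$$f=1,\quad\sigma\in W^{1,N+1}_{loc}(\Omega)^N\ \Longrightarrow\ \Omega\text{ is a ball}.\tag{1.3}$$

This contains the nonexistence theorem just quoted, because an optimal design without homogenized zones has a harmonic flux.

We then construct three families of examples, for all $N\ge2$ and $c>0$.

- For every odd $k\ge1$, there are an analytic uniformly convex domain and a value of $\kappa$ such that, for $f=1$, $\sigma\in W^{1,p}_{loc}$ exactly when $p<2+1/k$.
- There are a convex $C^{1,1}$ domain other than a ball and a value of $\kappa$ such that, for $f=1$, $\sigma\in W^{1,p}$ for every $p<N+1$. So the exponent in (1.3) cannot be lowered.
- In a ball, for any $\kappa$ and any superquadratic function $\Phi$, there are smooth sources arbitrarily close to $1$ for which $\Phi(|D\sigma|)$ is not locally integrable.

Thus, for the torsion problem in convex $C^{1,1}$ domains, $2$ is the largest exponent $p$ for which $\sigma\in W^{1,p}_{loc}$ always holds, and $N+1$ is the smallest for which it holds only in balls. We are not aware of earlier results establishing either fact.

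The mechanism is the following. Where a thin homogenized layer between the pure materials makes a small angle $\eta$ with the level sets of the state, its thickness is of order $\eta^2$ and the flux turns by an angle of order $\eta$ across it. Hence $|D\sigma|$ is of order $1/\eta$.

Several of our tools are classical. We use the state as an independent variable, as in the partial hodograph transform [10], and we use Weinberger's proof [13] of Serrin's theorem. The weighted estimate in Lemma 3.4 is modeled on Carleman and logarithmic convexity arguments (see [1]). The examples exploit the fact that, in a homogenized zone, the level sets of the state have prescribed mean curvature. We refer to [7], [9] for the study of these zones in the plane, and to [2] for the use of the analogous characteristic structure in scalar plasticity.

## 2. Preliminary results for the compliance problem.

We write $\gamma=1+c$. The following result is known; see [11] and [4, Theorems 2.1 and 2.2].

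**THEOREM 2.1.** *For $f\in H^{-1}(\Omega)$, problem (1.1) has a solution, and $\sigma$ does not depend on the solution chosen. There is $\mu\ge0$ such that every solution satisfies*

$$\theta=1\ \text{ a.e. in }\{|\sigma|>\mu\},\qquad\theta=0\ \text{ a.e. in }\{|\sigma|<\mu\}.\tag{2.1}$$

*If $\mu>0$, then $\int_\Omega\theta\,dx=\kappa$.*

We also need the standard converse.

**LEMMA 2.2.** *If $\theta\in L^\infty(\Omega;[0,1])$ has integral $\kappa$, and (2.1) holds for its own flux $\sigma$ and some $\mu>0$, then $\theta$ solves (1.1).*

*Proof.* The energy of an admissible $\theta'$ is the minimum of $\int_\Omega(1+c\theta')|\tau|^2$ over the fields with $-\operatorname{div}\tau=f$. It is therefore at most $\int_\Omega(1+c\theta')|\sigma|^2$. By (2.1),

$$\int_\Omega(\theta'-\theta)|\sigma|^2dx\le\mu^2\int_\Omega(\theta'-\theta)\,dx\le0.\qquad∎$$

*Remark* 1. If $f=1$ and $\Omega$ is a ball centered at $0$, Lemma 2.2 shows that the characteristic function of the outer shell of measure $\kappa$ is optimal, with $\sigma=-x/N$.

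*Remark* 2. The problem is invariant under the dilations that replace $u$, $\theta$, $f$ by $r^{-2}u(rx)$, $\theta(rx)$, $f(rx)$. They replace $\mu$ by $\mu/r$, and they preserve $\kappa/|\Omega|$ and the values of $D\sigma$.

## 3. A characterization of the ball by the smoothness of the flux.

**THEOREM 3.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with connected boundary. Let $f=1$, $c>0$, and $0<\kappa<|\Omega|$. Then $\sigma\in W^{1,N+1}_{loc}(\Omega)^N$ if and only if $\Omega$ is a ball.*

*Remark* 3. Nothing is assumed about the sets occupied by the materials or about their boundaries. If some optimal $\theta$ is a characteristic function, then $\operatorname{curl}\sigma=0$ by [4, Theorem 3.1 and Remark 5]. In that case $\sigma$ is harmonic, and Theorem 3.1 gives back the nonexistence theorem of [4].

By Remark 1, only one implication needs a proof. **For the rest of this section we assume that $\sigma\in W^{1,N+1}_{loc}(\Omega)^N$.** In particular, $\sigma$ is locally Hölder continuous with exponent $1/(N+1)$.

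Fix a solution $\theta$ with state $u$. Since $D\sigma=0$ a.e. in $\{\sigma=0\}$ and $\operatorname{div}\sigma=-1$, we have $\sigma\ne0$ a.e. Then (2.1) and $\kappa<|\Omega|$ give $\mu>0$, and by Remark 2 we may take $\mu=1$.

The function $u$ is locally Lipschitz, positive in $\Omega$, continuous in $\overline\Omega$, and zero on $\partial\Omega$ (see [6, Chapter 8]). The set $\{|\sigma|\ge1\}$ is nonempty because $\int_\Omega\theta=\kappa>0$. Hence $u$ attains a maximum $t^*>0$ on this set. We put

$$
v=t^*-u,\qquad j=-\sigma,\qquad a=1+c\theta,\qquad
q=\begin{cases}\frac12(|j|^2-1)&\text{if }|j|\le1,\\[1mm] \frac\gamma2(|j|^2-1)&\text{if }|j|\ge1.\end{cases}
$$

Then $q\in W^{1,N+1}_{loc}(\Omega)$, $\nabla q=a\nabla(|j|^2/2)$, and

$$\nabla v=aj,\qquad\operatorname{div}j=1,\qquad a=1\text{ in }\{q<0\},\qquad a=\gamma\text{ in }\{q>0\}.\tag{3.1}$$

On any open set where $a$ is locally constant, and in particular on $\{q\neq0\}$, the components of $j$ are harmonic and

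$$\Delta q=a|Dj|^2\ge1/N.\tag{3.2}$$

In $\{v<0\}\Subset\Omega$ we have $q<0$ and $\Delta v=1$. Thus $q-v/N$ is subharmonic there, and the maximum principle gives

$$q\le v/N\quad\text{in }\{v<0\}.\tag{3.3}$$

Let $x_0$ be a point with $v(x_0)=0$ and $j(x_0)\ne0$. Take the $x_N$-axis in the direction of $j(x_0)$, and write $x=(z,x_N)$, $j=(j',A)$. Near $x_0$, the derivative $\partial_Nv=aA$ lies between two positive constants. So $x\mapsto(z,v(x))$ has a bi-Lipschitz inverse $(z,t)\mapsto(z,Y(z,t))$ on a neighborhood of $\overline{2B}\times[-t_0,t_0]$, for some $t_0>0$ and some ball $B\subset\mathbb R^{N-1}$ centered at the projection of $x_0$. We call the image of $B\times(-t_0,t_0)$ a *chart* centered at $x_0$.

In these coordinates $\partial_{x_i}=\partial_{z_i}+aj_i\partial_t$ for $i<N$, and $\partial_{x_N}=aA\partial_t$. With $\nabla$ and $\operatorname{div}$ acting on $z$, (3.1) becomes

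$$Y_t=\frac1{aA},\qquad\nabla Y=-\frac{j'}A,\qquad q_t+\operatorname{div}j'=1.\tag{3.4}$$

The second equality shows that the level sets of $v$ in a chart are $C^1$ graphs with normal $j/|j|$. It also gives $\nabla Y_t=\partial_t\nabla Y\in L^{N+1}$, and hence

$$\nabla(1/a)=\nabla(AY_t)\in L^{N+1}\big(2B\times(-t_0,t_0)\big).\tag{3.5}$$

For a set $V$ we write $V^t=V\cap\{v=t\}$. We call a measurable set $\mathcal B\subset(0,1)$ *thin* if $\int_{\mathcal B}dt/t<\infty$. The exponent $N+1$ enters through the following lemma.

**LEMMA 3.2.** *Let $V$ be a finite union of charts such that $V^0$ is connected.*

(i) *For all small $t>0$ outside a thin set, $q$ does not take both positive and negative values on $V^t$.*

(ii) *For a.e. small $t$, the function $1/a$ has a continuous representative on $V^t$, which has no local minimum in the relative interior of $V^t\cap\{q=0\}$.*

*Proof.* We first work in one chart. For $\zeta\in C_c^\infty(2B)$, let $h(t)=\int q(z,t)\zeta(z)\,dz$. By (3.4), $h\in W^{2,1}(-t_0,t_0)$, with

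$$h'=\int(\zeta+j'\cdot\nabla\zeta)\,dz,\qquad h''=\int\partial_tj'\cdot\nabla\zeta\,dz.\tag{3.6}$$

We have $q_t=0$ a.e. in $\{q=0\}$. After discarding a null set of levels, we may therefore assume that $j'(\cdot,t)\in W^{1,N+1}$ and that

$$\operatorname{div}j'(\cdot,t)=1\quad\text{a.e. in }\{q(\cdot,t)=0\}.\tag{3.7}$$

By (3.5), we may also assume that $1/a(\cdot,t)$ is continuous and in $W^{1,N+1}$, equal to $1$ where $q<0$, and equal to $1/\gamma$ where $q>0$.

*Step* 1. We show that, for small $t>0$, $q(\cdot,t)$ does not vanish identically on any ball of radius $r=\sqrt t$ centered in $B$.

Suppose that it vanishes on such a ball $B_r$. Take $\zeta\ge0$ supported in $B_r$, with integral $1$ and $|\nabla\zeta|\le Cr^{-N}$. Then $h(t)=0$, and $h'(t)=0$ by (3.7). The cylinder $B_r\times(-t,t)$ has measure $Cr^{N+1}$, so Hölder's inequality gives

$$\int_{-t}^t|h''|\,ds\le Cr^{-N}\int_{B_r\times(-t,t)}|\partial_tj'|\le C\|\partial_tj'\|_{L^{N+1}(2B\times(-t,t))}=:\delta(t).$$

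Thus $h(-t)\ge-2t\delta(t)$. On the other hand, (3.3) gives $h(-t)\le-t/N$. Since $\delta(t)\to0$, this is impossible for small $t$.

*Step* 2. Suppose that $t$ is small and that $q(\cdot,t)$ takes both signs in $B$. The two sets

$$\big\{z\in B:\ \operatorname{dist}(z,\{\pm q(\cdot,t)>0\})<\sqrt t\,\big\}$$

are open and nonempty, and they cover $B$ by Step 1. Hence they intersect, and some ball of radius $\sqrt t$ contains points of both signs. Morrey's inequality in dimension $N-1$ yields

$$\Big(1-\frac1\gamma\Big)^{N+1}\le Ct\int_{2B}|\nabla(1/a)(z,t)|^{N+1}dz.$$

By (3.5), the set of such $t$ is thin.

Now suppose that two of the charts forming $V$ meet on $\{v=0\}$. By Step 1, for a.e. small $t>0$ they share a point of $\{v=t\}$ where $q\ne0$. Outside a thin set of levels, $q$ therefore has the same sign in both. Since $V^0$ is connected, (i) follows.

*Step* 3. Let $\mathcal A(\xi)=\xi/\sqrt{1+|\xi|^2}$, so that $j'=-|j|\mathcal A(\nabla Y)$. Almost everywhere in $\{q=0\}$ we have $\partial_tj'=-D\mathcal A(\nabla Y)\nabla Y_t$. Moreover, for each $\zeta$, $h''=0$ a.e. in $\{h=0\}$.

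We apply this to a countable family of test functions containing a $C^1$-dense subset of $C_c^\infty(B')$ for every rational ball $B'\subset B$. Together with (3.6) and (3.7), it shows that for a.e. $t$,

$$-\operatorname{div}\mathcal A(\nabla Y)=1,\qquad\operatorname{div}\big(D\mathcal A(\nabla Y)\nabla Y_t\big)=0$$

in the interior of $\{q(\cdot,t)=0\}$. By elliptic regularity, $Y(\cdot,t)$ and $Y_t(\cdot,t)$ are smooth there.

The first equation says that the principal curvatures of the level set have sum $1$. The second is its linearization for the vertical variation $Y_t$. The normal component of this variation is $Y_t/\sqrt{1+|\nabla Y|^2}=1/a$, which therefore solves the Jacobi equation

$$\Delta_{V^t}(1/a)=-|\mathrm{II}|^2/a.$$

Here $\mathrm{II}$ is the second fundamental form, and $|\mathrm{II}|^2\ge1/(N-1)$. The right-hand side is negative, which proves (ii). ∎

**LEMMA 3.3.** *After a translation, $\overline B(0,N)\subset\Omega$, $v=0$ on $\partial B(0,N)$, and $j=x/N$ in $B(0,N)$.*

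*Proof.* The set $\Sigma=\{v=0,\ j\ne0\}$ is a $C^1$ hypersurface. It lies in the closure of $\{v<0\}$, so $q\le0$ on it. By the definition of $t^*$, some component $S$ of $\Sigma$ contains a zero of $q$. The set $K=S\cap\{q=0\}$ is compact.

*Step* 1. We prove that $S=K$. Otherwise, choose a compact connected subset of $S$ that contains $K$ and a point where $q<0$. Cover it by finitely many charts centered on it, and call their union $V$. Then $V^0$ is connected and $\partial V\cap\{v=0\}\subset S\setminus K$. By compactness, there is $t_1>0$ such that

$$q<0\quad\text{on }\partial V\cap\{|v|\le t_1\}.\tag{3.8}$$

For every small $t$, $V^t$ contains a point where $q<0$. Lemma 3.2(i) then provides an arbitrarily small $t_2\in(0,t_1)$ with $q\le0$ on $V^{t_2}$. Let $O=V\cap\{|v|<t_2\}$. By (3.3) and (3.8), $q\le0$ on $\partial O$. Since $q$ is subharmonic where it is positive, $q\le0$ in $O$.

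Take $t\in(0,t_2)$ as in Lemma 3.2(ii). By (3.8), the set $V^t\cap\{q=0\}$ is compact, and $1/a=1$ on the rest of $V^t$. If $1/a<1$ somewhere on $V^t$, then $1/a$ attains a minimum smaller than $1$. Near a minimum point, $q$ vanishes on $V^t$, which contradicts Lemma 3.2(ii).

Hence $a=1$ a.e. in $O$. By (3.2), $q$ is smooth and strictly subharmonic in $O$. But it attains its maximum on $K\subset O$, a contradiction.

*Step* 2. Now $S$ is a compact connected $C^1$ hypersurface, so it bounds a domain $D$. Since $\partial\Omega$ is connected, so is $\mathbb R^N\setminus\Omega$, and therefore $\overline D\subset\Omega$. The strong maximum principle for $\operatorname{div}(\nabla v/a)=1$ gives $v<0$ in $D$. Consequently $j=\nabla v$ and $\Delta v=1$ in $D$, while $j$ is the outward unit normal on $S$.

We conclude with Weinberger's argument [13]. Integration by parts gives $\int_D|j|^2=-\int_Dv$. Integrating the identity

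$$\operatorname{div}\Big(\tfrac12|j|^2x-(x\cdot j)j+vx\Big)=\tfrac{N-2}2|j|^2+Nv$$

then gives $(N+2)\int_D|j|^2=N|D|$. It follows that $\int_D(q-v/N)=0$, and (3.3) forces $q=v/N$ in $D$. Equality holds in (3.2), so $Dj$ is $1/N$ times the identity. Since $|j|=1$ on $S$, the lemma follows. ∎

It remains to continue the radial solution beyond the sphere. The equation is degenerate on $\{q=0\}$, and this set might accumulate at the sphere from outside. The next lemma excludes that possibility.

**LEMMA 3.4.** *There is $r_0>N$ such that $q>0$ in $\{N<|x|<r_0\}$.*

*Proof.* *Step* 1. We now write $\omega=x/|x|$ and $j=j'+A\omega$, with $j'\perp\omega$. Near the sphere, $(\omega,t)=(x/|x|,v(x))$ are bi-Lipschitz coordinates, with inverse $x=\rho(\omega,t)\omega$. Let $\nabla$ and $\operatorname{div}$ act on the unit sphere, and put $e=A/\rho-1/N$. The computation leading to (3.4) gives

$$\rho_t=\frac1{aA},\qquad\nabla\rho=-\frac{\rho j'}A,\qquad q_t=\frac1N-(N-1)e-\frac{\operatorname{div}j'}\rho.\tag{3.9}$$

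For $t\ge0$ we have $\rho=N+O(t)$ and $|j'|+|A-1|+|q|\le Ct^{1/(N+1)}$.

We denote the mean of a function $\phi$ over the unit sphere by $\langle\phi\rangle$ or $\bar\phi$, and we set $\tilde\phi=\phi-\bar\phi$ and $\|\phi\|^2=\langle|\phi|^2\rangle$. The divergence theorem for $j$ in $\{|x|<\rho(\omega,t)\}$ reads

$$\big\langle\rho^{N-1}|j|^2/A\big\rangle=\langle\rho^N\rangle/N.\tag{3.10}$$

Define

$$\Pi(s)=\Big(1+\frac{2s}\gamma\Big)^{1/2},\qquad m=\frac1{a|j|}-\Pi'(q).$$

We have $|j|\le\Pi(q)$, with equality where $q\ge0$. Also $\Pi'=1/(\gamma\Pi)$ and $\Pi''(0)=-1/\gamma^2$. Thus $m$ is bounded and nonnegative, it vanishes where $q>0$, and

$$\rho_t=\Pi'(q)+m+O(|j'|^2).\tag{3.11}$$

We measure the departure from the radial solution by

$$b=\|j'\|,\qquad n=\frac{\|\tilde q\|}\gamma,\qquad M=\frac1N\int_0^t\bar m\,ds,$$

and we also use

$$g=\int_0^tb\,ds,\qquad T=\int_0^t(b^2+n^2)\,ds,\qquad W=b^2+n^2+M+T.$$

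In Steps 1 to 3, the symbol $o(\cdot)$ refers to $t\to0^+$.

Poincaré's inequality and (3.9) give $\|\tilde\rho\|\le Cb$. Since $|j|$ is a Lipschitz function of $q$ and $A=|j|+O(|j'|^2)$, we get $\|\tilde e\|\le C(b+n)$. Integrating (3.11) in $t$ and using $\|m\|^2\le C\bar m$, we also get

$$\|\tilde\rho\|^2\le Ct(T+M),\qquad\text{and so}\qquad\|\tilde\rho\|(b+n)=o(W).\tag{3.12}$$

*Step* 2. By (3.10), $\langle\rho^Ne\rangle=O(b^2)$, whence $\bar e=O(b^2+n^2)$. An integration by parts gives $\langle\rho^{-1}\operatorname{div}j'\rangle=O(b^2)$. Averaging the last equation in (3.9), we obtain

$$\bar q\,'=\frac1N+O(b^2+n^2),\qquad\bar q=\frac tN+O(T)=\frac tN+o(t).\tag{3.13}$$

Since $\langle\Pi'(q)\rangle=\Pi'(\bar q)+O(n^2)$, equations (3.11) and (3.13) show that the derivative of $\bar\rho/N-\Pi(\bar q)$ is $M'+O(b^2+n^2)$. This function vanishes at $t=0$, so

$$\bar\rho/N-\Pi(\bar q)=M+O(T).\tag{3.14}$$

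Apply Lemma 3.2(i) to a finite family of charts covering the sphere. As $\bar q>0$, there is a thin set $\mathcal B$ such that $q(\cdot,t)\ge0$ for all small $t\notin\mathcal B$. On these levels,

$$\frac{|j|^2}A=\Pi(q)+\big(\tfrac12+o(1)\big)|j'|^2,\qquad\langle\Pi(q)\rangle=\Pi(\bar q)-\big(\tfrac12+o(1)\big)n^2.$$

Dividing (3.10) by $\langle\rho^{N-1}\rangle$ gives

$$\langle\Pi(q)\rangle-\bar\rho/N+\big(\tfrac12+o(1)\big)b^2=O\big(\|\tilde\rho\|(b+n)\big).$$

With (3.12) and (3.14), we conclude that

$$b^2\le n^2+2M+CT+o(W)\qquad\text{for }t\notin\mathcal B.\tag{3.15}$$

*Step* 3. The function $E=-\langle\tilde\rho\,q\rangle$ is absolutely continuous, and $E'=-\langle\rho_t\tilde q\rangle-\langle\tilde\rho\,q_t\rangle$. Since $mq\le0$, (3.13) gives $-\langle m\tilde q\rangle\ge\bar m\bar q\ge tM'-CT$. Hence, by (3.11),

$$-\langle\rho_t\tilde q\rangle\ge n^2+tM'-CT-o(W).$$

By (3.9), (3.12), and an integration by parts,

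$$-\langle\tilde\rho\,q_t\rangle=(N-1)\langle\tilde\rho\,\tilde e\rangle+\Big\langle\frac{\bar\rho\,|j'|^2}{\rho A}\Big\rangle=b^2+o(W).$$

Therefore, for a.e. small $t$,

$$E'\ge b^2+n^2+tM'-CT-o(W).\tag{3.16}$$

On the other hand, $q(\cdot,0)=0$ and (3.9) give

$$E(t)=\int_0^t\Big[(N-1)\langle\tilde\rho(t)\,\tilde e(s)\rangle-\Big\langle\nabla\frac{\tilde\rho(t)}{\rho(s)}\cdot j'(s)\Big\rangle\Big]ds.$$

The term containing $\nabla\rho(t)$ is bounded by $(1+o(1))b(t)g(t)$. The others are bounded by $C\|\tilde\rho(t)\|\int_0^t(b+n)\,ds$. By (3.12),

$$\frac{|E|}t\le(1+o(1))\frac{bg}t+C\,T^{1/2}(T+M)^{1/2}.\tag{3.17}$$

*Step* 4. Let $\ell^*$ be the supremum of the numbers $\ell$ for which $t^{-\ell}(b^2+n^2+M)$ is integrable near $0$. Since $b^2+n^2+M\le Ct^{2/(N+1)}$, we have $\ell^*>1$. We claim that $\ell^*=\infty$.

Suppose that $\ell^*$ is finite. For $0<\delta<\ell^*-1$ and small $\tau,\varepsilon>0$, put

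$$\ell=\ell^*-\frac\delta2,\qquad w(t)=t^{-\ell}(t+\varepsilon)^{-\delta},\qquad I=\int w\,(b^2+n^2+M)\,dt<\infty.$$

In this step all integrals are restricted to $(0,\tau)$, and $o(\cdot)$ refers to $\tau\to0$, uniformly in $\varepsilon$.

We have $\ell\le-tw'/w\le\ell+\delta$ and $g^2\le tT$. The monotonicity of $w$ and Fubini's theorem give

$$wT\le I,\qquad\lim_{t\to0}wT=0,\qquad\int\frac{wg^2}{t^2}\le\int\frac{wT}t\le I,\qquad\int wT\le\tau I.\tag{3.18}$$

Let

$$X=\int\frac{wbg}t\le I,\qquad F=\int_{(0,\tau)\setminus\mathcal B}wb^2.$$

As $bg=(g^2/2)'$, an integration by parts gives $X\ge\frac{\ell+1}2\int wg^2/t^2$. The thin levels contribute little to $X$, because (3.18) implies

$$\int_{\mathcal B}\frac{wbg}t\le I^{1/2}\Big(\int_{\mathcal B}\frac{wT}t\Big)^{1/2}\le I\Big(\int_{\mathcal B\cap(0,\tau)}\frac{dt}t\Big)^{1/2}=o(I).$$

On the other levels we use $bg/t\le b^2/(\ell+1)+(\ell+1)g^2/(4t^2)$. We obtain $X\le F/(\ell+1)+X/2+o(I)$, that is,

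$$X\le\frac{2F}{\ell+1}+o(I).\tag{3.19}$$

By (3.17) and (3.18), $\int w|E|/t\le X+o(I)$. In particular $w|E|/t+wM$ is integrable, so $w|E|+twM$ tends to zero along some sequence $t\to0$. This justifies the integrations by parts

$$\int wE'\le w(\tau)|E(\tau)|+(\ell+\delta)\int\frac{w|E|}t,\qquad\int wtM'\ge(\ell-1)\int wM.$$

Multiplying (3.16) by $w$, integrating, and using (3.19), we arrive at

$$\int w\big(b^2+n^2+(\ell^*-1)M\big)\le w(\tau)|E(\tau)|+\frac{2\ell^*}{\ell^*+1}F+(2\delta+o(1))I.\tag{3.20}$$

Since $\frac{2\ell^*}{\ell^*+1}=1+\frac{\ell^*-1}{\ell^*+1}$, we can write this coefficient as $\lambda_1+\lambda_2$, with

$$0<\lambda_1<1,\qquad0<\lambda_2<\min\Big\{1,\frac{\ell^*-1}2\Big\}.$$

We bound $\lambda_1F$ by $\lambda_1\int wb^2$. By (3.15), we bound $\lambda_2F$ by $\lambda_2\int w(n^2+2M)+o(I)$. Then (3.20) gives

$$(c_0-2\delta-o(1))\,I\le\tau^{-\ell-\delta}|E(\tau)|,\qquad c_0=\min\{1-\lambda_1,\ 1-\lambda_2,\ \ell^*-1-2\lambda_2\}>0.$$

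Fix $\delta$, and then $\tau$, so that the factor on the left is at least $c_0/2$. Letting $\varepsilon\to0$, we find that $t^{-\ell^*-\delta/2}(b^2+n^2+M)$ is integrable near $0$. This contradiction proves the claim. In particular, $T=O(t^\ell)$ for every $\ell$.

*Step* 5. Suppose that $q(\omega,t)\le0$ for some small $t>0$. By (3.13), $|\tilde q(\omega,t)|\ge t/(2N)$. By Hölder continuity, $|\tilde q|\ge t/(4N)$ on a neighborhood of $(\omega,t)$ of radius $t^{N+1}/C$. Hence $T(2t)\ge t^{2+N(N+1)}/C$, which Step 4 excludes for small $t$. ∎

*Proof of Theorem* 3.1. By Lemmas 3.3 and 3.4, the function $v/\gamma-(|x|^2-N^2)/(2N)$ is harmonic in $\{N<|x|<r_0\}$. It is $C^1$ up to the inner sphere, where it vanishes together with its gradient. Its extension by zero is harmonic, so it vanishes identically. Thus $j=x/N$ in $B(0,r_0)$.

Let $U$ be the interior of $\{x\in\Omega:\ j(x)=x/N\}$. If $x\in\overline U\cap\Omega$ and $|x|>N$, then $q(x)>0$. So $j$ is analytic near $x$, and $x\in U$. Hence $U$ is open and closed in $\Omega$, and $U=\Omega$.

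The extension of $u$ by zero therefore has gradient $-a\chi_\Omega\,x/N$. It is radial and nonincreasing, and so $\Omega=\{u>0\}$ is a ball. ∎

## 4. Some examples showing the optimality of the exponents.

In this section $N\ge2$ and $c>0$ are arbitrary.

**THEOREM 4.1.** *Let $k\ge1$ be an odd integer. There are a uniformly convex domain $\Omega$ with real analytic boundary, as close as we wish to the unit ball in $C^2$, and $\kappa\in(0,|\Omega|)$, such that the optimal flux for $f=1$ satisfies*

$$\sigma\in W^{1,p}(\Omega)^N\quad\text{for }1\le p<2+\frac1k,\qquad\sigma\notin W^{1,2+1/k}_{loc}(\Omega)^N.$$

**THEOREM 4.2.** *There are a bounded convex domain $\Omega$ of class $C^{1,1}$, which is not a ball, and $\kappa\in(0,|\Omega|)$, such that the optimal flux for $f=1$ belongs to $W^{1,p}(\Omega)^N$ for $1\le p<N+1$.*

**THEOREM 4.3.** *Let $\Omega$ be a ball and $0<\kappa<|\Omega|$. Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, with $\Phi(s)/s^2\to\infty$ as $s\to\infty$. Every neighborhood of the constant $1$ in $C^\infty(\overline\Omega)$ contains a source $f$ whose optimal flux satisfies $\Phi(|D\sigma|)\notin L^1_{loc}(\Omega)$.*

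*Remark* 4. If $s>1$, then $H^s_{loc}\subset W^{1,p}_{loc}$ for some $p>2$. So Theorem 4.1 also shows that $H^1$ cannot be replaced by $H^s_{loc}$ in (1.2). Theorem 4.3 with $\Phi(s)=s^2\log(2+s)$ gives a single smooth positive source for which all these improvements fail. We do not know whether they can all fail in a single smooth domain with $f=1$.

We build the solutions from the inside out. We choose the state in the inner material, attach a homogenized layer to it, and then solve a Cauchy problem for the outer material.

We call a function *symmetric* if it is invariant under the orthogonal maps that fix $e_1$. The plane spanned by $e_1,e_2$ is identified with $\mathbb C$, and a dot denotes the real scalar product. The symbol $\asymp$ denotes two-sided bounds with positive constants.

Let $v_\varepsilon(x)$ be symmetric and smooth in $(x,\varepsilon)$, for $x\in\mathbb R^N$ and $\varepsilon$ near $0$, with $v_0=|x|^2/(2N)$. Put $f_\varepsilon=\Delta v_\varepsilon$. For small $\varepsilon$, the implicit function theorem gives

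$$\{x\in B(0,2N):\ |\nabla v_\varepsilon|<1\}=\{|x|<r^-\},$$

where $r^-$ is a symmetric smooth function of $(x/|x|,\varepsilon)$, equal to $N$ for $\varepsilon=0$. We define

$$\Gamma^-=\{|x|=r^-\},\qquad H(\varphi)=v_\varepsilon(r^-e^{i\varphi}),\qquad\eta=H'.$$

The function $\eta$ is odd, $2\pi$-periodic, and zero for $\varepsilon=0$.

**LEMMA 4.4.** *For small $\varepsilon$ there are a symmetric radial graph $\Gamma^+=\{|x|=r^+\}$, with $r^+\ge r^-$, and continuous functions $v:L\to\mathbb R$ and $j:L\to\mathbb R^N$ on $L=\{r^-\le|x|\le r^+\}$, with the following properties.*

(a) *$|j|=1$ in $L$. On $\Gamma^-$, $v=v_\varepsilon$ and $j=\nabla v_\varepsilon$.*

(b) *The function $r^+$ and the values of $v,j$ on $\Gamma^+$ are smooth in $(x/|x|,\varepsilon)$, and analytic if $v_\varepsilon(x)$ is analytic in $(x,\varepsilon)$. For $\varepsilon=0$ they equal $N$, $N/2$, and $x/|x|$. The tangential gradient of $v$ on $\Gamma^+$ is the tangential part of $\gamma j$.*

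(c) *In $L^\circ=\{r^-<|x|<r^+\}$ the functions $v,j$ are smooth, $\operatorname{div}j=f_\varepsilon$, and $\nabla v=aj$ with $1<a<\gamma$. There, the level sets of $v$ have principal curvatures in $[\frac1{2N},\frac3N]$.*

(d) *The set $L^\circ$ is parametrized by $(\varphi,\lambda,\omega')\in\{\varphi\in(0,\pi):\eta(\varphi)\ne0\}\times(1/\gamma,1)\times S^{N-2}$, in such a way that*

$$v=H(\varphi),\qquad|Dj|\asymp\frac1{|\eta(\varphi)|},\qquad dx\asymp\eta(\varphi)^2\sin^{N-2}\!\varphi\;d\varphi\,d\lambda\,d\omega'.\tag{4.1}$$

*Proof.* *Step* 1. Write $\nabla v_\varepsilon(r^-e^{i\varphi})=e^{i\psi_0(\varphi)}$, where $\psi_0-\varphi$ is odd, periodic, and $O(\varepsilon)$. We continue the level sets of $v_\varepsilon$ beyond $\Gamma^-$ as hypersurfaces of revolution whose principal curvatures have sum $f_\varepsilon$. Their meridians $z$, with arc length $s$ and normal $e^{i\psi}$, solve

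$$z_s=ie^{i\psi},\qquad\psi_s=f_\varepsilon(z)-(N-2)\frac{\sin\psi}{\operatorname{Im}z},\qquad(z,\psi)|_{s=0}=(r^-e^{i\varphi},\psi_0).\tag{4.2}$$

To remove the singularity on the axis, put $s=\xi\sin\varphi$, $z=X+iy\sin\varphi$, and $\psi=\varphi+\chi\sin\varphi$. The system becomes

$$X_\xi=-\sin\varphi\sin\psi,\qquad y_\xi=\cos\psi,\qquad\chi_\xi=f_\varepsilon(z)-\frac{N-2}y\,\frac{\sin(\varphi+\chi\sin\varphi)}{\sin\varphi}.$$

The initial values are $r^-\cos\varphi$, $r^-$, and $(\psi_0-\varphi)/\sin\varphi$. The singularities at $\sin\varphi=0$ are removable, and the system and its data are even and periodic in $\varphi$. Hence, for small $\xi$ and $\varepsilon$, the solution $(X,y,\chi)$ is smooth in $(\varphi,\xi,\varepsilon)$, and even and periodic in $\varphi$.

Let $J=z_\varphi\cdot e^{i\psi}$, the derivative being taken at fixed $\xi$. Then $J=\eta$ at $\xi=0$, and

$$J_\xi=\Theta\sin\varphi,\qquad\Theta=\chi_\xi\,(z_\varphi\cdot ie^{i\psi})-\psi_\varphi.$$

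The function $\Theta$ is even in $\varphi$. At $\xi=\varepsilon=0$ we have $\chi_\xi=2/N$, so $\Theta=1$. For $\lambda\in[1/\gamma,1]$ and small $\varepsilon$, the equation

$$\int_0^\xi\Theta\,d\xi'=(\lambda-1)\frac\eta{\sin\varphi}$$

therefore has a unique small solution $\xi(\varphi,\lambda,\varepsilon)$. It is smooth, even in $\varphi$, and zero if $\lambda=1$ or $\varepsilon=0$. At this value of $\xi$ we have $J=\lambda\eta$.

Let $Z(\varphi,\lambda)$ and $\Psi(\varphi,\lambda)$ be the corresponding values of $z$ and $\psi$. Then $Z-Ne^{i\varphi}$ and $\Psi-\varphi$ are $O(\varepsilon)$, together with their derivatives in $(\varphi,\lambda)$. Moreover,

$$Z_\lambda=\frac\eta\Theta\,ie^{i\Psi},\qquad\Psi_\lambda=\frac\eta\Theta\chi_\xi,\qquad Z_\varphi\cdot e^{i\Psi}=\lambda\eta,\qquad\det(Z_\varphi,Z_\lambda)=\frac{\lambda\eta^2}\Theta.\tag{4.3}$$

*Step* 2. For each $\lambda$, the map $\varphi\mapsto\vartheta=\arg Z$ is a diffeomorphism of the circle. So we can write $Z=r(\vartheta,\lambda)e^{i\vartheta}$, and then

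$$\det(Z_\varphi,Z_\lambda)=-\vartheta_\varphi\,r\,r_\lambda.$$

At a zero of $\eta$, (4.3) shows that $Z$ and $\Psi$ do not depend on $\lambda$. Thus each of these diffeomorphisms fixes the zeros of $\eta$, and maps $\{\eta\ne0\}$ onto itself. Consequently $r(\vartheta,\cdot)$ is constant if $\eta(\vartheta)=0$, and has negative derivative otherwise.

We have $r(\cdot,1)=r^-$, and we set $r^+=r(\cdot,1/\gamma)$. The map $Z$ sends $(\mathbb R/2\pi\mathbb Z)\times[1/\gamma,1]$ onto the meridian section of $L$. It is injective except that it collapses the segments on which $\eta=0$. It is a diffeomorphism from $\{\eta\ne0\}\times(1/\gamma,1)$ onto the section of $L^\circ$. Hence the formulas

$$v(Z)=H(\varphi),\qquad j(Z)=e^{i\Psi}$$

define continuous functions, which we extend to $L$ by rotation. They satisfy (a).

*Step* 3. In $L^\circ$ we have $\nabla v\cdot Z_\lambda=0$ and $\nabla v\cdot Z_\varphi=\eta$. By (4.3), $\nabla v=j/\lambda$. So $j$ is the unit normal to the level sets of $v$, and (4.2) gives $\operatorname{div}j=f_\varepsilon$. The principal curvatures are $\chi_\xi=2/N+O(\varepsilon)$ and, with multiplicity $N-2$, $\sin\Psi/\operatorname{Im}Z=1/N+O(\varepsilon)$. This proves (c).

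For $\lambda=1/\gamma$, (4.3) gives $\gamma j\cdot Z_\varphi=H'$, which is the last assertion in (b). The other assertions follow from the parity in $\varphi$. Indeed, an even periodic smooth function of an angle is a smooth function of its cosine [14], jointly with parameters. The same holds in the analytic class, and all the operations above preserve analyticity.

Finally, regard $\Psi$ as a function on the section of $L^\circ$. Its derivative in the direction $ie^{i\Psi}$ is $2/N+O(\varepsilon)$, and $Z_\varphi\cdot ie^{i\Psi}=N+O(\varepsilon)$. The identity $\nabla\Psi\cdot Z_\varphi=\Psi_\varphi=1+O(\varepsilon)$ then gives

$$\lambda\eta\;\nabla\Psi\cdot e^{i\Psi}=-1+O(\varepsilon).$$

Since the derivatives of $j$ along the level sets are bounded and $\eta=O(\varepsilon)$, we get $|Dj|\asymp1/|\eta|$. The estimate for $dx$ follows from (4.3) and $\operatorname{Im}Z\asymp\sin\varphi$. ∎

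We now complete the solution outside $L$. Suppose that $w_\varepsilon(x)$ is smooth in $(x,\varepsilon)$ for $N-\delta\le|x|\le R$ and small $\varepsilon$, where $\delta>0$ and $R>N$ are fixed, and that

$$w_\varepsilon=v,\quad\nabla w_\varepsilon=\gamma j\quad\text{on }\Gamma^+,\qquad w_0=\frac N2+\frac\gamma{2N}(|x|^2-N^2).\tag{4.4}$$

Extend $(v,j,a)$ by $(v_\varepsilon,\nabla v_\varepsilon,1)$ inside $\Gamma^-$, and by $(w_\varepsilon,\nabla w_\varepsilon/\gamma,\gamma)$ outside $\Gamma^+$. Inside $\Gamma^-$ we have $|j|<1$. Outside $\Gamma^+$ we have $|j|>1$, because the radial derivative of $|j|$ is $1/N+O(\varepsilon)$ there.

The functions $v$ and $j$ are continuous, and smooth off $\Gamma^-\cup\Gamma^+$. Their classical derivatives are in $L^2$, by (4.1). Almost every line parallel to a coordinate axis meets $\Gamma^-\cup\Gamma^+$ in finitely many points. So $v$ and $j$ belong to $H^1$, and their weak derivatives are the classical ones.

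Let $\Omega=\{v<t_0\}\Subset B(0,R)$. By Lemma 2.2 with $\mu=1$,

$$\theta=\frac{a-1}c\ \text{ solves (1.1) for }f=\operatorname{div}j\text{ and }\kappa=\int_\Omega\theta\,dx,\quad\text{with }u_\theta=t_0-v,\ \ \sigma=-j.\tag{4.5}$$

Moreover, $D\sigma$ is bounded outside $L$.

*Proof of Theorem* 4.1. *Step* 1. Write $k=2m-1$. On $\{|x|=N\}$, the function $(x_1/N)^{2i}=\cos^{2i}\varphi$ is a finite sum of symmetric homogeneous harmonic polynomials $h_l$ of even degrees $l$. Let $P_i=\sum_lh_l/(l-1)$, so that $x\cdot\nabla P_i-P_i=\cos^{2i}\varphi$ on this sphere. For $b\in\mathbb R^{m-1}$, consider

$$v_\varepsilon=\frac{|x|^2}{2N}+\varepsilon P,\qquad P=P_m+\sum_{i=1}^{m-1}b_iP_i.$$

Then $f_\varepsilon=1$. With $P$ and $\nabla P$ evaluated on $\{|x|=N\}$, we find

$$r^-=N-\varepsilon\,x\cdot\nabla P+O(\varepsilon^2),\qquad H=\frac N2-\varepsilon(x\cdot\nabla P-P)+O(\varepsilon^2).$$

Since $H$ is even and $\pi$-periodic, it has the form

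$$H=\frac N2-\varepsilon K(\cos^2\varphi,b,\varepsilon),\qquad K(s,b,0)=s^m+\sum_{i=1}^{m-1}b_is^i,$$

with $K$ analytic. The implicit function theorem gives an analytic $b(\varepsilon)$, with $b(0)=0$, such that $\partial_s^iK(0,b(\varepsilon),\varepsilon)=0$ for $1\le i\le m-1$. With this choice, $\partial_sK=(m+O(\varepsilon))s^{m-1}$ on $[0,1]$. Therefore

$$\eta=\varepsilon\,(k+1+O(\varepsilon))\cos^k\!\varphi\,\sin\varphi.\tag{4.6}$$

*Step* 2. In the variables $(x,\varepsilon)$, the hypersurface $\{|x|=r^+\}$ is analytic and noncharacteristic for $\Delta_x$. The Cauchy–Kovalevskaya theorem gives an analytic solution of

$$\Delta w_\varepsilon=\gamma,\qquad w_\varepsilon=v,\quad\partial_\nu w_\varepsilon=\gamma j\cdot\nu\ \text{ on }\Gamma^+,$$

in a neighborhood of the compact set $\{|x|=N\}\times\{0\}$. It is thus defined for $N-\delta\le|x|\le N+\delta$ and all small $\varepsilon$, with $\delta$ independent of $\varepsilon$. By Lemma 4.4(b) and uniqueness, it satisfies (4.4). Hence (4.5) applies, with $f=1$.

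Let $t_0$ be the value of $w_0$ on $\{|x|=N+\delta/2\}$. Then $\partial\Omega=\{w_\varepsilon=t_0\}$ is analytic, and it converges smoothly to that sphere as $\varepsilon\to0$. For small $\varepsilon>0$, the domain is uniformly convex, $L\subset\Omega$, and $0<\kappa<|\Omega|$. By (4.1) and (4.6), $\int_L|D\sigma|^p$ is finite if and only if

$$\int_0^\pi|\cos\varphi|^{k(2-p)}\sin^{N-p}\!\varphi\,d\varphi<\infty.$$

Since $2+1/k\le N+1$, this holds exactly when $p<2+1/k$. A dilation finishes the proof. ∎

*Proof of Theorem* 4.2. We use the same functions with $k=1$ and small $\varepsilon>0$, but now take $t_0=H(\pi/4)$. By (4.6), $H$ is increasing on $(0,\pi/2)$, and $H(\pi-\varphi)=H(\varphi)$. Thus $\Omega\cap L^\circ$ corresponds to $\varphi\in(0,\pi/4)\cup(3\pi/4,\pi)$. In particular, $0<\kappa<|\Omega|$.

By (4.1), $\int_\Omega|D\sigma|^p$ is finite exactly when $\int_0^{\pi/4}\sin^{N-p}\varphi\,d\varphi$ is finite, that is, when $p<N+1$. Since $D\sigma$ is unbounded, Remark 1 shows that $\Omega$ is not a ball.

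We have $\nabla v=aj$, where $j=x/N+O(\varepsilon)$ is continuous. So $\partial\Omega$ is a $C^1$ radial graph with normal $j/|j|$, at distance $O(\varepsilon)$ from $\{|x|=N\}$. It is symmetric, because $w_\varepsilon$ is symmetric by uniqueness. Its meridian meets $\Gamma^-\cup\Gamma^+$ only at the finitely many points where $H(\varphi)=t_0$. Between these points it lies on a level set of $v_\varepsilon$, of $w_\varepsilon$, or of $v|_{L^\circ}$, and in each case its curvature belongs to $[\frac1{2N},\frac3N]$. Therefore $\Omega$ is convex and of class $C^{1,1}$. ∎

*Proof of Theorem* 4.3. *Step* 1. The function $\Lambda(s)=\inf_{s'\ge s}\Phi(s')/s'^2$ is nondecreasing and tends to infinity. For $i\ge1$, choose $\delta_i>0$ with $\Lambda(1/(i\delta_i))\ge2^i$. Take $h\in C^\infty([0,\pi])$ such that $h'>0$ in $(1,2)$, $h'=0$ elsewhere, and $h'\le\delta_i$ in $(1+2^{-i-1},1+2^{-i})$. For any $c_1>0$, each of these intervals with $i\ge1/c_1$ contributes at least $1/2$ to the following integral, so

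$$\int_1^2\Lambda\big(c_1/h'(\varphi)\big)\,d\varphi=\infty.\tag{4.7}$$

Let $\varphi$ be the angle between $x$ and $e_1$, and let $\zeta\in C_c^\infty(0,\infty)$ equal $1$ near $N$. We take

$$v_\varepsilon=\frac{|x|^2}{2N}+\zeta(|x|)\left[\varepsilon h(\varphi)+(|x|-N)\left(\sqrt{1-\frac{\varepsilon^2h'(\varphi)^2}{N^2}}-1\right)\right].$$

Then $|\nabla v_\varepsilon|=1$ on $\{|x|=N\}$. Hence $r^-=N$ and $\eta=\varepsilon h'$.

*Step* 2. Let $\kappa_0\in(0,1)$ be the prescribed ratio $\kappa/|\Omega|$, and put $R_0=N(1-\kappa_0)^{-1/N}$. Fix $0<\delta<\min\{1,R_0-N\}$. We look for $w_\varepsilon=w_0+\varepsilon\hat w_\varepsilon$ satisfying (4.4), such that $\Delta w_\varepsilon-\gamma f_\varepsilon$ vanishes to infinite order on $\Gamma^+$.

The required Cauchy data of $\hat w_\varepsilon$ are $(v-w_0)/\varepsilon$ and $(\gamma j-\nabla w_0)\cdot\nu/\varepsilon$, and the right-hand side of its equation is $\gamma(f_\varepsilon-1)/\varepsilon$. By Lemma 4.4(b) and $f_0=1$, all three are smooth across $\varepsilon=0$. Since $\Gamma^+$ is noncharacteristic, they determine the Taylor coefficients of $\hat w_\varepsilon$ in the variable $|x|-r^+$ as smooth functions of $(x/|x|,\varepsilon)$. Borel's lemma [8, Theorem 1.2.6] provides a smooth function of $(x,\varepsilon)$ with these coefficients. We may take it supported in $\{N-\delta<|x|<N+\delta\}$.

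With this choice, $f=\operatorname{div}j$ equals $f_\varepsilon$ inside $\Gamma^+$ and $\Delta w_\varepsilon/\gamma$ outside. The two expressions agree to infinite order on $\Gamma^+$. Thus $f$ is smooth, and $f-1=O(\varepsilon)$ with all its derivatives.

*Step* 3. For small $\varepsilon$ and $R\ge N+\delta$, the ball $B(0,R)$ is a sublevel set of $v$, so (4.5) applies to it. The integral of $1-\theta$ over this ball does not depend on $R$, and it tends to $|B(0,N)|$ as $\varepsilon\to0$. We can therefore choose $R=R_\varepsilon\to R_0$ so that the mean of $\theta$ is exactly $\kappa_0$.

For fixed small $\varepsilon>0$, (4.1) and (4.7) give, for some $c_1>0$,

$$\int_L\Phi(|D\sigma|)\,dx\ge\int_L\Lambda(|D\sigma|)\,|D\sigma|^2dx\ge c_1\int_1^2\Lambda\big(c_1/h'(\varphi)\big)\,d\varphi=\infty.$$

The set $L$ is a compact subset of $B(0,R_\varepsilon)$. A translation and Remark 2 transfer the example to the given ball. ∎
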